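# Late-Time $k$-Invariance of the Unitary-Class SYK Model at Finite Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotler, Hunter-Jones, Liu and Yoshida proposed $k$-invariance as a definition of random matrix behavior in quantum dynamics, and expected large chaotic systems to reach it at late times. We prove the finite-temperature form of this expectation for the Sachdev–Ye–Kitaev (SYK) model. We allow any fixed even interaction order $q\ge4$, and work in one parity sector of the unitary symmetry class $N\equiv2 \pmod 4$. For fixed $k$ and fixed inverse temperature $\beta>0$, with $t\to\infty$ taken before $N\to\infty$, the thermal frame potential is asymptotically equal to that of the Haar-conjugated ensemble. Up to an explicit ratio of partition functions, both tend to the GUE plateau values $2,10,96,1560,\dots$ In the same setting we prove a form of Berry's conjecture: the components of thermal eigenstates in any fixed basis converge to independent complex Gaussians. These two results do not cover infinite temperature, and we do not bound the time at which $k$-invariance sets in.

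## 1 Introduction

A few-body Hamiltonian has polynomially many parameters and acts on an exponentially large space. At late times such systems are nevertheless believed to behave like random matrices. To make this belief precise, Cotler, Hunter-Jones, Liu and Yoshida [1] called an ensemble of time evolutions *$k$-invariant* if its $k$-th moments are unchanged by a Haar-random change of basis. They showed that frame potentials measure the distance to $k$-invariance, computed these for the Gaussian Unitary Ensemble (GUE), and defined a finite-temperature version. On numerical evidence they expected large chaotic systems to become $k$-invariant at late times, and they asked how this relates to Berry's conjecture on random eigenvectors [2, 3]. Cotler and Hunter-Jones [4] developed the notion further, including at finite temperature and for the SYK model [5].

The expectation is hard to verify because it concerns exponentially small overlaps between individual eigenvectors, including their constant prefactors. For SYK, Gaussian eigenvector statistics are supported by field theory and numerics [6], and have been taken as a hypothesis in work on unitary designs [7]. The rigorous results concern delocalization. Benigni and Cipolloni [8] gave the first bounds. He [9] then used the rotation symmetry of the couplings to bound the $2k$-th moment of an overlap by $O(N^{k(k-1)/2})$ times its Haar value. That estimate also holds for the free model $q=2$, so it does not distinguish chaos from integrability. On the dynamical side, Cui et al. [10] showed that constant-local Hamiltonians cannot generate designs with negligible error, and constructed designs from engineered Hamiltonians of growing locality.

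In this paper we prove late-time $k$-invariance for the SYK model with fixed $q\ge4$, in the unitary class and at every fixed $\beta>0$. We assume nothing about its eigenvalues or eigenvectors. The argument has three parts.

1. We give two conditions under which a state, after a random free-fermion rotation, has the moments of a Haar-random state.
2. One condition says that two copies of the state are changed by a beam splitter. We derive it from the extensive energy of a thermal eigenstate.
3. The other says that no one-body observable is macroscopic in the state, even if the observable is chosen with knowledge of the state. We derive it from the decay of the $2$-point function. This is an eigenstate thermalization statement, and it is false for $q=2$.

Section 2 defines the model and states the results. Sections 3, 4 and 5 carry out the three steps, and Section 6 computes the frame potentials. Section 7 discusses what remains open. The appendices prove the operator estimates and the absence of spectral resonances.

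## 2 Frame potentials and the SYK model

### 2.1 The model

Fix an even $q\ge4$ and let $N\equiv2\pmod4$ be large. These are the values of $N$ for which GUE statistics are expected [11]. Majorana operators with $\{\gamma_i,\gamma_j\}=2\delta_{ij}$ act on a space $\mathcal S$ of dimension $d=2^{N/2}$. For $S=\{i_1<\dots<i_w\}$, the operator $\gamma_S=i^{w(w-1)/2}\gamma_{i_1}\cdots\gamma_{i_w}$ is Hermitian. The Hamiltonian is

$$H=\sigma\sum_{|S|=q}J_S\gamma_S,\qquad \sigma=\binom{N-1}{q-1}^{-1/2},$$

with independent standard Gaussians $J_S$. It commutes with the parity $P=\gamma_{\{1,\dots,N\}}$. Let $H_+$ be its restriction to the even sector $\mathcal S_+$, of dimension $L=d/2$, and let $Z(\beta)=\operatorname{Tr}e^{-\beta H_+}$. All state vectors below are normalized and have definite parity.

The operators $e^{\theta\gamma_i\gamma_j}$, $i\neq j$, generate the group $\mathrm{Spin}(N)$, for which the two sectors are inequivalent irreducible representations. The law of $H$ is invariant under conjugation by $g\in \mathrm{Spin}(N)$, and more generally under every $O(N)$ rotation of the $\gamma_i$. There is also an antiunitary $\Theta$ commuting with every $\gamma_i$. Since $N\equiv2\pmod 4$, it exchanges the two sectors.

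The spectrum of $H_+$ is almost surely simple (Appendix B). A *thermal eigenstate* at inverse temperature $\beta$ is obtained by sampling $H$, selecting an eigenvector $\psi_a$ of $H_+$ with probability $p_a=e^{-\beta E_a}/Z(\beta)$, and giving it a uniform phase.

### 2.2 Results

The thermal frame potential of [1, Sec. 4.4] is

$$\mathcal F^{(k)}_\beta(t)=L^2\,\mathbb E\,\frac{\big|\operatorname{Tr}\big(e^{-(\beta/2k-it)H_+}\,e^{-(\beta/2k+it)H'_+}\big)\big|^{2k}}{Z(\beta)Z'(\beta)},$$

where primes denote an independent sample. Its Haar-invariant counterpart $\widetilde{\mathcal F}^{(k)}_\beta(t)$ is obtained by replacing $H'_+$ with $UH'_+U^\dagger$, for $U$ Haar-random on $U(L)$. As in [1, Sec. 6], $\mathcal F-\widetilde{\mathcal F}$ is the squared $2$-norm distance between the moment operators of the two ensembles. Set

$$\zeta=\frac{Z(\beta/k)^k}{L^{k-1}Z(\beta)}\le1 .$$

**Theorem 1 ($k$-invariance).** *Fix an even $q\ge4$, an integer $k\ge1$ and $\beta>0$. For large $N\equiv 2\pmod 4$, both frame potentials have limits as $t\to\infty$, and along these $N$,*

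$$\lim_{N\to\infty}\frac{\mathcal F^{(k)}_\beta(\infty)}{(\mathbb E\zeta)^2}=\lim_{N\to\infty}\frac{\widetilde{\mathcal F}^{(k)}_\beta(\infty)}{(\mathbb E\zeta)^2}=\sum_{\ell=0}^k\frac{k!^2}{\ell!}.$$

In particular $\mathcal F^{(k)}_\beta(\infty)/\widetilde{\mathcal F}^{(k)}_\beta(\infty)\to1$. The right side is the late-time GUE value found in [1]. For $k=1$ we have $\zeta=1$, so the frame potential itself tends to $2$.

**Theorem 2 (Berry's conjecture).** *Fix an even $q\geq 4$, $\beta>0$ and integers $m,n$. Let $\psi_1,\dots,\psi_n$ be thermal eigenstates selected independently from the same $H$. Let $e_1,\dots,e_m\in\mathcal S_+$ be deterministic and orthonormal. As $N\to\infty$ with $N\equiv2\pmod4$, the variables $\sqrt L\langle e_i|\psi_j\rangle$ converge to independent standard complex Gaussians. All joint moments converge, uniformly in the choice of the $e_i$.*

For a real antisymmetric matrix $B$, define the one-body observable $Q_B=\frac iN\sum_{ij}B_{ij}\gamma_i\gamma_j$.

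**Theorem 3 (no one-body order).** *Fix an even $q\ge4$ and $\beta\ge0$. For a thermal eigenstate $\psi$, as $N\to\infty$ with $N\equiv2\pmod4$,*

$$\mathbb E\sup_{\|B\|\le1}\|Q_B\psi\|^2\to0 .$$

For $q=2$ this supremum equals $1$ in every eigenstate.

### 2.3 Overview of operator estimates

Constants $c,C>0$ may depend on the fixed parameters, but never on $N$. The next two lemmas are proved in Appendix A.

Let $m_w(\psi)$ be the maximum of $\|K\psi\|^2$ over $K=\sum_{|S|=w}c_S\gamma_S$ with $\sum|c_S|^2=1$. By duality,

$$\sum_{|S|=w}|\langle\phi|\gamma_S|\psi\rangle|^2\le m_w(\psi)\quad\text{for every unit vector }\phi. \tag{1}$$

**Lemma 4.** *For every $\psi$ we have $m_1\le2$, $m_2\le N$, and $m_w\le C_wN^{\lfloor w/2\rfloor-1}(1+m_2)$ for $w\ge2$. Moreover $m_2(\psi)\le CN\sup_{\|B\|\le1}\|Q_B\psi\|$.*

On $n$ replicas $\mathcal S^{\otimes n}$, the operators $\gamma_i^a=P^{\otimes(a-1)}\otimes\gamma_i\otimes1$ are $nN$ anticommuting Majoranas. A *replica Hamiltonian* is obtained from $H$ by fixing $a_1,\dots,a_q$ and replacing each $\gamma_{i_1}\cdots\gamma_{i_q}$ with $\gamma^{a_1}_{i_1}\cdots\gamma^{a_q}_{i_q}$. With $\Lambda_{ab}=\sum_ii\gamma_i^a\gamma_i^b$, expanding the squares gives

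$$\sum_{a<b}\Lambda_{ab}^2+\sum_{i<j}\Big(\sum_ai\gamma_i^a\gamma_j^a\Big)^2=\binom n2N+n\binom N2 . \tag{2}$$

Write $i\gamma_j\eta_j$ for the sum of the terms of $H$ that contain $\gamma_j$, and put $H_0=H-i\gamma_1\eta_1$. With $O(t)=e^{iHt}Oe^{-iHt}$, define the isometry

$$V(t)=N^{-1/2}\sum_i|i\rangle\otimes\gamma_i(t):\ \mathcal S\to\mathbb C^N\otimes\mathcal S .$$

**Lemma 5.** *For each $n$ there is a set $\mathcal G$ of couplings, of probability at least $1-e^{-N}$, on which the following hold uniformly.*

*(a) $\|\eta_j\|\le C$ for all $j$, and $\|\dot V(t)\|\le C$.*

*(b) $\max_j\|\{V(s),\gamma_j(t)\}\|\to0$ for bounded $s,t$. The same holds for evolution by $H_0$.*

*(c) If $J,J'\in\mathcal G$ are at Euclidean distance $O(N)$, then $\|V_J(t)-V_{J'}(t)\|\to0$ for bounded $t$.*

*(d) Let $A_1,\dots,A_m$ be real combinations, with bounded coefficients, of replica Hamiltonians on $n$ replicas, and suppose $\sum A_i=0$. Then $\|e^{\lambda A_1}\cdots e^{\lambda A_m}\|\le e^{C\lambda^2N}$ for real $|\lambda|\le c$.*

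We also use two standard facts. First, for Hermitian $D\times D$ matrices $A_i$, independent standard Gaussians $\xi_i$, and $v=\|\sum A_i^2\|$, one has [12]

$$\mathbb E\Big\|\sum\xi_iA_i\Big\|\le\sqrt{2v\log2D},\qquad \mathbb P\Big(\Big\|\sum\xi_iA_i\Big\|>u\Big)\le2De^{-u^2/2v}. \tag{3}$$

Second, the $u$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-u^2/2}$. In particular, Lipschitz functions of $J$ have Gaussian concentration [13].

## 3 Haar moments from replicas

This section does not involve the Hamiltonian.

### 3.1 Gaussian states and product states

The beam splitter on two replicas is $R_\theta=\exp(\frac\theta2\sum_i\gamma_i^1\gamma_i^2)$. For $0\le\theta\le\pi/2$, let

$$f_\psi(\theta)=\langle\psi\otimes\psi|R_\theta|\psi\otimes\psi\rangle=\sum_S\cos^{N-|S|}\!\big(\tfrac\theta2\big)\sin^{|S|}\!\big(\tfrac\theta2\big)\langle\psi|\gamma_S|\psi\rangle^2\in[0,1]. \tag{4}$$

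Free-fermion states have $f_\psi\equiv1$ [14]. For any $\psi$, purity gives $f_\psi(\pi/2)=1$. Hence $R_{\pi/2}$ fixes $\psi\otimes\psi$, and $f_\psi(\pi/2-\theta)=f_\psi(\theta)$.

For a real antisymmetric $n\times n$ matrix $K$ with $\|K\|\le1$, let $\varrho_K$ be the Gaussian state on $n$ replicas with covariance $\langle i\gamma_i^a\gamma_j^b\rangle=K_{ab}\delta_{ij}$ for $(a,i)\ne(b,j)$. If the normal form of $K$ has entries $\kappa_p$ in planes $(u_p,v_p)$, then

$$\varrho_K=d^{-n}\prod_{i,p}\big(1+i\kappa_p\gamma_i^{u_p}\gamma_i^{v_p}\big). \tag{5}$$

When $n=2k$ and $K=\Omega$ is orthogonal, this is a pure state $|\Omega\rangle$, and it is the only state with that covariance. For a product state $\Psi=\phi_1\otimes\dots\otimes\phi_{2k}$, define

$$\mathcal A_\Psi(\Omega)=d^{k/2}\langle\Omega|\Psi\rangle .$$

The projector onto $\Psi$ is a product of even minimal projectors, one from the algebra of each replica. So permuting the replicas, or changing the sign of the Majoranas in one of them, maps product states to product states.

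**Lemma 6.** *We have $|\mathcal A_\Psi(\Omega)|\le1$. If $a\ne b$ and $\sin\theta=|\Omega_{ab}|$, then $|\mathcal A_\Psi(\Omega)|^4\le f_{\phi_a}(\theta)$.*

The proof is a reflection argument in the spirit of the method of competing symmetries [15].

*Proof.* **Operators as states.** Give the operators on $\mathcal S^{\otimes n}$ the Hilbert–Schmidt inner product. This space carries $2n$ replicas. Here $\gamma_i^a$ acts by left multiplication and $\gamma_i^{a'}$ acts by $X\mapsto-i\alpha(X)\gamma_i^a$, where $\alpha$ is the parity automorphism. For an even unit vector $X$,

$$\langle i\gamma_i^a\gamma_j^{b'}\rangle=\operatorname{Tr}(X^\dagger\gamma_i^aX\gamma_j^b). \tag{6}$$

By (5), the vector $X=\varrho_K^{1/2}$ has the orthogonal covariance

$$\Omega_K=\begin{pmatrix}K&\sqrt{1+K^2}\\-\sqrt{1+K^2}&-K\end{pmatrix}.$$

If $\Phi$ is a product state, then so is the vector $|\Phi\rangle\langle\Phi|$. Thus $\langle\Phi|\varrho_K^{1/2}|\Phi\rangle$ is the overlap of $|\Omega_K\rangle$ with a product state.

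**Reflection.** Split the $2k$ replicas into two groups, and write $\Omega=\begin{pmatrix}K&M\\-M^T&K'\end{pmatrix}$ and $\Psi=\Phi\otimes\Phi'$. The marginals of $|\Omega\rangle$ are $\varrho_K$ and $\varrho_{K'}$. The Schmidt decomposition and Cauchy–Schwarz give

$$|\langle\Omega|\Psi\rangle|^2\le\langle\Phi|\varrho_K^{1/2}|\Phi\rangle\,\langle\Phi'|\varrho_{K'}^{1/2}|\Phi'\rangle. \tag{7}$$

Take two groups of size $k$. Among the pairs $(\Omega,\Psi)$ that maximize $|\langle\Omega|\Psi\rangle|$, call a pair *optimal* if it has the largest $\operatorname{Tr}M$. By (7), if $(\Omega,\Psi)$ is a maximizer, then so is $(\Omega_K,|\Phi\rangle\langle\Phi|)$.

Orthogonality gives $MM^T=1+K^2$. Hence $\operatorname{Tr}M\le\operatorname{Tr}\sqrt{1+K^2}$, with equality only for positive semidefinite $M$. So every optimal pair has symmetric $M$, and some optimal pair has $\Omega=\Omega_K$.

In that pair, fix $b$ and relabel $(\gamma^b,\gamma^{b'})\to(\gamma^{b'},-\gamma^b)$. This preserves the overlap and $\operatorname{Tr}M$, so the new pair is optimal. For $a\ne b$ it has $M_{ab}=-K_{ab}$ and $M_{ba}=K_{ab}$. Symmetry forces $K=0$. Since $\varrho_0^{1/2}=d^{-k/2}$, the maximal overlap is $d^{-k/2}$. This proves the first claim, and shows that $\langle\Phi|\varrho_K^{1/2}|\Phi\rangle\le d^{-n/2}$ on any number $n$ of replicas.

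**Two replicas against the rest.** Apply (7) with first group $\{a,b\}$. The second factor is at most $d^{-(k-1)}$. In the first factor, $\varrho_K^{1/2}=d^{-1}\prod_i(\cos\frac\theta2\pm i\sin\frac\theta2\,\gamma_i^a\gamma_i^b)$. Expanding and using Cauchy–Schwarz with (4), this factor is at most $d^{-1}\sqrt{f_{\phi_a}(\theta)f_{\phi_b}(\theta)}$. Since $f_{\phi_b}\le1$, the second claim follows. ∎

### 3.2 A criterion for Haar statistics

Call a sequence of random states $\psi$ *generic* if

$$\textbf{(G1)}\quad\mathbb E\,m_2(\psi)=o(N),\qquad\qquad\textbf{(G2)}\quad\mathbb Ef_\psi(\theta)\le Ce^{-cN\sin^22\theta}\ \text{ on }[0,\pi/2].$$

If $\psi$ is generic, so is $\Theta\psi$.

A Haar-random state in $\mathcal S_+$ is generic. Indeed, $\mathbb E\langle\gamma_S\rangle^2=1/(L+1)$ for even $|S|\ne0,N$. Since $m_2$ is the norm of the Gram matrix of the vectors $\gamma_S\psi$ with $|S|=2$, this gives (G1). By (4), it also gives $\mathbb Ef_\psi\le2\cos^N\frac\theta2+2\cos^N(\frac\pi4-\frac\theta2)$, which implies (G2).

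**Proposition 7.** *Let $\psi_1,\dots,\psi_{2k}\in\mathcal S_+$ be generic, with any joint law. For unit vectors $e_l\in\mathcal S_+$ and a unitary $u$ on $\mathcal S_+$, put*

$$\mathcal M(u)=\prod_{l=1}^k\langle e_l|u\psi_l\rangle\,\overline{\langle e_{k+l}|u\psi_{k+l}\rangle}.$$

*If $g$ and $U$ are Haar-random on $\mathrm{Spin}(N)$ and $U(L)$, independently of the $\psi_l$, then*

$$\mathbb E\sup_{e}\big|\mathbb E_g\mathcal M(g)-\mathbb E_U\mathcal M(U)\big|=o(L^{-k}).$$

*Proof.* **The group average.** The operator $\Pi=\mathbb E_g\,g^{\otimes2k}$ projects onto the $\mathrm{Spin}(N)$ singlets. Every $|\Omega\rangle$ is a singlet, because its covariance is invariant. By (2), the singlets form the top eigenspace of the Casimir of the algebra $\mathfrak{so}(2k)$ generated by the $\Lambda_{ab}/2$.

All weights of this algebra on $\mathcal S^{\otimes 2k}$ have entries in $[-N/2,N/2]$. The Casimir $\sum_j\lambda_j(\lambda_j+2k-2j)$ is therefore maximal only for the highest weights $(N/2,\dots,N/2,\pm N/2)$. Each of these weight spaces is spanned by a single $|\Omega\rangle$. Schur's lemma and Weyl's dimension formula give

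$$\Pi=D_k\int|\Omega\rangle\langle\Omega|\,d\Omega,\qquad D_k=O(N^{k(k-1)/2}).$$

Here $d\Omega$ is the $O(2k)$-invariant probability measure on antisymmetric orthogonal matrices, a manifold of dimension $k(k-1)$. This formula is a form of Howe duality and of the color–flavor transformation [16]; see also [17].

Let

$$\Psi^u=u\psi_1\otimes\dots\otimes u\psi_k\otimes\Theta u\psi_{k+1}\otimes\dots\otimes\Theta u\psi_{2k},\qquad \Psi=\Psi^{1},$$

and build a product state $\mathbf e$ from the $e_l$ in the same way as $\Psi$. Then $\mathcal M(u)=\langle\mathbf e|\Psi^u\rangle$. We have $\mathbb E_g\Psi^g=\Pi\Psi$, and $\mathbb E_U\Psi^U$ is a singlet. Since $|\mathcal A_{\mathbf e}|\le1$, it suffices to show that

$$D_k\int\mathbb E\,\big|\mathcal A_\Psi(\Omega)-\mathcal A_{\Psi^U}(\Omega)\big|\,d\Omega\to0. \tag{8}$$

All tensor factors of $\Psi$ and of $\Psi^U$ are generic.

**Localization.** Call $\Omega$ a *pairing* if all its entries are $0$ or $\pm1$, and let $\Delta(\Omega)$ be the distance to the nearest pairing. Then $\max_{a,b}\Omega_{ab}^2(1-\Omega_{ab}^2)\ge c\Delta^2$. By Lemma 6 and (G2), the integrand of (8) is at most $Ce^{-cN\Delta^2}$.

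The set $\{\Delta\le x/\sqrt N\}$ has measure at most $Cx^{k(k-1)}/D_k$. Hence the region $\Delta>x/\sqrt N$ contributes an amount that vanishes as $x\to\infty$, uniformly in $N$. It remains to show that the integrand tends to zero uniformly when $\Delta=O(N^{-1/2})$.

**Expansion about a pairing.** In that region, up to a phase, $|\Omega\rangle=e^X|\Omega_0\rangle$ for a pairing $\Omega_0$ and

$$X=N^{-1/2}\sum_{a<b}A_{ab}\sum_i\gamma_i^a\gamma_i^b .$$

The coefficients $A_{ab}$ are real and bounded, and they vanish when $a,b$ are paired by $\Omega_0$.

For complex $z$, the vector $e^{zX}|\Omega_0\rangle$ is a multiple of some $|\Omega'\rangle$. Its squared norm is a product over sites $i$ of factors $1+O(|z|^2/N)$, because $\langle\Omega_0|\gamma_i^a\gamma_i^b|\Omega_0\rangle=0$ for unpaired $a,b$. By Lemma 6, the entire function $d^{k/2}\langle\Omega_0|e^{-zX}|\Psi\rangle$ is thus bounded on $|z|\le2$, uniformly over product states. So it suffices to compare $d^{k/2}\langle\Omega_0|X^m|\Psi\rangle$ for $\Psi$ and $\Psi^U$ at each fixed $m$.

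The state $|\Omega_0\rangle$ is invariant under a separate $\mathrm{Spin}(N)$ rotation of each pair. By Schur's lemma,

$$d^{k/2}\langle\Omega_0|\phi_1\otimes\dots\otimes\phi_{2k}\rangle=\omega\prod_{\text{pairs }a<b}\langle\Theta\phi_a|\phi_b\rangle,$$

where $\omega$ depends only on $\Omega_0$ and the parities. Lemma 6 gives $|\omega|\le1$.

Let $\phi_a$ now be the tensor factors of $\Psi$ or $\Psi^U$. Expand $X^m$ and group the terms by their replica labels and by the coincidences among their $m$ site indices. There are boundedly many groups. After cancelling repeated Majoranas, each term in a group is a fixed constant of size $O(N^{-m/2})$ times

$$\prod_{\text{pairs}}\langle\Theta\phi_a|\gamma_{i_1}\cdots\gamma_{i_w}|\phi_b\rangle,$$

where the word and its length $w$ depend on the pair. Each site index survives in an even number of these $k$ factors.

Suppose $n_0$ indices survive in none. Each of them comes from at least two of the $m$ copies of $X$, since $A$ vanishes on pairs. Hence $\sum w\le2m-4n_0$. Summing over these indices gives a factor of at most $N^{n_0}$. Every other index appears in at least two factors. By repeated Cauchy–Schwarz and (1), the sum over those indices is at most $C\prod m_w(\phi_b)^{1/2}$.

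For $w\ge1$, Lemma 4 gives $m_w\le CN^{w/2}(N^{-1/2}+m_2/N)$. The powers of $N$ therefore cancel. By (G1), a group with a surviving index contributes $o(1)$ in mean absolute value.

A group with no surviving index depends only on the inner products among the $\psi_l$. These are unchanged by $U$, which proves (8). ∎

## 4 Energy and non-Gaussianity

### 4.1 Eigenstates of extensive energy

A beam splitter multiplies the energy of each of two identical eigenstates by $\cos^q\theta+\sin^q\theta<1$, up to terms that couple the two copies. We will show that these terms cannot restore the lost energy.

**Proposition 8.** *For each $\varepsilon>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-2e^{-N}$, every eigenstate with $|E|\ge\varepsilon N$ satisfies $f_\psi(\theta)\le e^{-cN\sin^22\theta}$ on $[0,\pi/2]$.*

*Proof.* In this proof $\langle\cdot\rangle$ denotes the expectation with every replica in the state $\psi$.

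Suppose an even operator $O$ acts on several replicas, and its partial expectation $Y$ in one of them is Hermitian. Let $O_1,\dots,O_r$ be copies of $O$ in which that replica is replaced by $r$ different new ones. For even $r$, Jensen's inequality gives

$$\langle O\rangle^r=\langle Y\rangle^r\le\langle Y^r\rangle=\langle O_1\cdots O_r\rangle. \tag{9}$$

Let $H^a$ denote $H$ acting on replica $a$, and write

$$R_\theta^\dagger H^1R_\theta=\cos^q\!\theta\,H^1+\sin^q\!\theta\,H^2+X,\qquad X=\sum_{j=1}^{q-1}x_jX_j,\quad|x_j|\le1 .$$

Here $X_j$ is the sum of the replica Hamiltonians with exactly $j$ Majoranas in replica $2$.

**The cross terms.** Take two groups of $r$ replicas, with $r$ even. Let $X^{ll'}$ denote $X$ acting between replica $l$ of the first group and replica $l'$ of the second. We claim that, with probability at least $1-e^{-N}$ and for all $\theta$,

$$\Big\|\sum_{l,l'}X^{ll'}\Big\|\le C_0r^{3/2}N, \tag{10}$$

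where $C_0$ does not depend on $r$.

For one group put $O_A=\sum_l\gamma_A^l$, and consider $\sum_{|A|=j}O_A^2$ for $j\ge1$. For odd $j$, the terms involving two different replicas cancel. For even $j$, the terms involving replicas $a\neq b$ add up to $\pm\Lambda_{ab}^j/j!+O(N^{j-1})$, and $\Lambda_{ab}^j\le N^{j-2}\Lambda_{ab}^2$. In both cases (2) gives $\|\sum_AO_A^2\|\le CrN^j$ for $N\ge r$.

The coefficient of $J_S$ in $\sum_{l,l'}X_j^{ll'}$ is $\sigma$ times a sum of at most $2^q$ products $O_{S\setminus T}O'_T$ with phases, where $|T|=j$ and $O'$ refers to the second group. Hence (3) applies with $v\le C\sigma^2r^2N^q\le C'r^2N$ and $D=2^{rN}$. This proves (10).

Apply (9) to $O=e^{\mu X}$, copying replica $2$. Writing $\Sigma=\sum_{l'}X^{1l'}$, Lemma 5(d) on $2r$ replicas gives

$$\prod_{l'}e^{\mu X^{1l'}}=e^{\mu\Sigma/2}\,\mathcal E\,e^{\mu\Sigma/2},\qquad\|\mathcal E\|\le e^{C_r\mu^2N}.$$

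Therefore $\langle e^{\mu X}\rangle^r\le e^{C_r\mu^2N}\langle e^{\mu\Sigma}\rangle$. Repeat the step for $e^{\mu\Sigma}$, now copying replica $1$, and use (10). For small $\mu$ we obtain

$$\langle e^{\mu X}\rangle\le\exp\big(C_0r^{-1/2}|\mu|N+C_r\mu^2N\big). \tag{11}$$

**Angles in $I=[\frac1{10},\frac\pi2-\frac1{10}]$.** Let $\Psi=\psi\otimes\psi$, and let $\lambda$ have the sign of $E$. Since $H^1\Psi=H^2\Psi=E\Psi$, Lemma 5(d) gives

$$f_\psi(\theta)=e^{-\lambda E}\langle R_\theta\,e^{\lambda R_\theta^\dagger H^1R_\theta}\rangle\le e^{-\lambda E(1-\cos^q\theta-\sin^q\theta)+C\lambda^2N}\,\|e^{\lambda X}\Psi\| .$$

Because $q\ge4$, the quantity $1-\cos^q\theta-\sin^q\theta$ is bounded below by a positive constant on $I$. Use (11) with $\mu=2\lambda$, choosing first $r$ large and then $|\lambda|$ small. This gives $f_\psi\le e^{-cN}$ on $I$.

**Small angles.** For $0<\theta<\frac1{10}$, let $m=2\lceil\theta^{-2}\rceil$. By (9) with $O=R_\theta$, we have $f_\psi(\theta)^m\le\langle R\rangle$. Here $R$ is a product of beam splitters between one central replica and $m$ others.

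By (6), $R/d^{(m+1)/2}$ is a state $|\Omega\rangle$ whose off-diagonal block is the rotation implemented by $R$. The diagonal entry of this rotation at the central replica is $\cos^m\theta\in[\frac14,\frac12]$. Also $|\langle R\rangle|=|\mathcal A(\Omega)|$ for the product state $(|\psi\rangle\langle\psi|)^{\otimes(m+1)}$. Lemma 6 therefore gives $f_\psi(\theta)^{4m}\le f_\psi(\theta')$, with $\theta'=\arcsin(\cos^m\theta)\in I$. Hence $f_\psi(\theta)\le e^{-c'N\theta^2}$.

The symmetry $\theta\to\pi/2-\theta$ covers the remaining angles. ∎

### 4.2 Thermal eigenstates

From now on $\rho=e^{-\beta H}/Z_{\rm tot}$ is the Gibbs state on all of $\mathcal S$, and $\langle\cdot\rangle=\operatorname{Tr}(\rho\,\cdot)$.

**Lemma 9.** *Fix $\beta\ge0$.*

*(a) On $\mathcal G$ we have $Z\ge cZ_{\rm tot}$ and $\max_ap_a\le C/N$.*

*(b) Both $\log Z$ and $\log Z_{\rm tot}$ are $CN^{-1/2}$-Lipschitz functions of $J$.*

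*(c) If $\beta>0$, a thermal eigenstate satisfies (G2).*

*Proof.* (a) Lemma 5(a) gives $\|\gamma_jH\gamma_j-H\|\le C$. Since $\gamma_j$ exchanges the sectors, their partition functions are comparable. By $m_1\le2$ and Jensen's inequality,

$$Z_{\rm tot}\ge\tfrac12\sum_j\langle\gamma_j\psi_a|e^{-\beta H}|\gamma_j\psi_a\rangle\ge\tfrac N2e^{-\beta(E_a+C)} .$$

(b) The squared gradient is $\beta^2\sigma^2\sum_S\langle\gamma_S\rangle^2$, evaluated in the relevant Gibbs state. By (1), convexity and Lemma 4, it is $O(N^{1-q/2})$.

(c) Gaussian integration by parts gives

$$\frac{d}{d\beta}\mathbb E\log Z_{\rm tot}=\beta\sigma^2\sum_S\mathbb E\Big[\int_0^1\langle e^{u\beta H}\gamma_Se^{-u\beta H}\gamma_S\rangle\,du-\langle\gamma_S\rangle^2\Big].$$

By Jensen's inequality the integrand is at least $e^{-\beta\|\gamma_SH\gamma_S-H\|}$, which is bounded below on $\mathcal G$. The subtracted terms contribute $o(1)$, and $\sigma^2\binom Nq=N/q$. Integrating in $\beta$ gives $\mathbb E\log(Z_{\rm tot}/d)\ge2c_1N$ for some $c_1>0$.

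By (a) and (b), $Z\ge de^{c_1N}$ except with exponentially small probability. On that event, the states with $E>-\varepsilon N$ have total weight at most $e^{(\beta\varepsilon-c_1)N}$. Take $\varepsilon=c_1/(2\beta)$ and apply Proposition 8, using $f_\psi\le1$ on the exceptional events. ∎

## 5 Thermalization of one-body observables

In this section $\beta\ge0$, and $\operatorname{av}$ denotes the average of the time variables over $[0,T]$. Define

$$W(s,t)=V(s)^\dagger V(t)=\frac1N\sum_i\gamma_i(s)\gamma_i(t),\qquad Y_T=\operatorname{av}\,W(t,s)W(s,t).$$

We also have $Q_B(t)=V(t)^\dagger(iB\otimes1)V(t)$.

By Lemma 5(a), the operators $W(s,t)$ and $Q_B(t)$ with $\|B\|\le1$ are Lipschitz in time. By Lemma 5(b), they commute up to $o(1)$ with each $\gamma_j(u)$, hence with $V(u)$, and hence with one another. Along any sequence of samples in $\mathcal G$, they therefore generate a commutative $C^*$-algebra modulo sequences that vanish in norm.

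Consequently, *an inequality among these operators holds up to $o(1)$, uniformly on $\mathcal G$, if it holds when they are treated as numbers.* Treated in this way, $W$ is a positive semidefinite kernel bounded by $1$.

### 5.1 Decay of the 2-point function

**Lemma 10.** $\ \lim_{T\to\infty}\limsup_{N\to\infty}\mathbb E\langle Y_T\rangle=0$.

We remove one fermion and study the field that acts on it. Cavity arguments in imaginary time have been used for the SYK free energy [18].

*Proof.* **Negligible operators.** Write $X\approx0$ if $X$ is uniformly bounded on $\mathcal G$ and $\langle X^\dagger X\rangle\to0$ in probability. For any state $\varrho$, any $0\le Y\le1$ and any $\lambda>0$, the Gibbs variational principle and the Golden–Thompson inequality give

$$\operatorname{Tr}\varrho Y\le\lambda^{-1}\big(S(\varrho\|\rho)+e^\lambda\langle Y\rangle\big). \tag{12}$$

If $u$ is unitary and $\|[H,u]\|\le C$, then $S(u\rho u^\dagger\|\rho)\le\beta C$. So the relation $X\approx0$ is preserved by multiplication on either side by such unitaries.

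Let $\rho_0$ be the Gibbs state of $H_0$, and put $\eta=\eta_1$. Both relative entropies between $\rho$ and $\rho_0$ are at most $2\beta\|\eta\|$. By (12) and its analogue for $\rho_0$, we may equally test $X\approx0$ in $\rho_0$.

A superscript $0$ will denote evolution by $H_0$. Let $u_t=e^{iH_0t}e^{-iHt}$. On $\mathcal G$, the unitaries $\gamma_j(t)$, $\gamma_j^0(t)$ and $u_t$ all have bounded commutator with $H$. Lemma 5(b) and the permutation symmetry of the couplings give

$$\{\gamma_i(s),\gamma_j(t)\}\approx0,\qquad\{\gamma_i^0(s),\gamma_j^0(t)\}\approx0\qquad(i\ne j). \tag{13}$$

**The cavity field.** We have $\eta=\sigma\sum_A\xi_A\gamma_A$, where $A$ runs over the $\sigma^{-2}$ subsets of $\{2,\dots,N\}$ of size $q-1$. The $\xi_A$ are standard Gaussians independent of $H_0$. For $j\ne1$, we claim that

$$\{\gamma_j^0(s),\eta^0(t)\}\approx0,\qquad\{\eta^0(s),\eta^0(t)\}\approx\sigma^2\sum_A\{\gamma_A^0(s),\gamma_A^0(t)\}. \tag{14}$$

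To see this, write $|X|^2=X^\dagger X$ and average over $\xi$. In the state $\rho_0$, the mean square of the first operator is the average over $A$ of $\operatorname{Tr}\rho_0|\{\gamma_j^0(s),\gamma_A^0(t)\}|^2$. The mean square of the difference in the second relation is at most twice the average over $A,A'$ of $\operatorname{Tr}\rho_0|\{\gamma_A^0(s),\gamma_{A'}^0(t)\}|^2$. The index sets have odd size and are disjoint in all but a fraction $O(1/N)$ of the terms. So both averages tend to zero by (13).

For an odd operator $O$ that does not contain $\gamma_1$, the equation $\dot u_t=\gamma_1\eta^0(t)u_t$ gives

$$\frac d{dt}\,u_t^\dagger Ou_t=-\gamma_1(t)\,u_t^\dagger\{O,\eta^0(t)\}u_t . \tag{15}$$

First take $O=\gamma_j^0(s)$. By (14), $u_t^\dagger\gamma_j^0(s)u_t\approx u_s^\dagger\gamma_j^0(s)u_s=\gamma_j(s)$. Together with (13) and (14), this gives

$$u_t^\dagger\{\eta^0(s),\eta^0(t)\}u_t\approx W(s,t)^{q-1}+W(t,s)^{q-1}.$$

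Next take $O=\eta^0(s)$. The integral of (15) over $t\in[0,T]$ has norm at most $2\|\eta\|$. Multiply on the left by $\gamma_1(s)$, average over $s$, and take expectations. By permutation symmetry, $\gamma_1(s)\gamma_1(t)$ may be replaced with $W(s,t)$. We obtain

$$\Big|\mathbb E\big\langle\operatorname{av}W(s,t)^q\big\rangle+\mathbb E\big\langle\operatorname{av}W(s,t)W(t,s)^{q-1}\big\rangle\Big|\le\frac CT+o(1).$$

Pointwise products of positive semidefinite kernels are positive semidefinite. So both terms are nonnegative up to $o(1)$, and each is at most $C/T+o(1)$.

**From $W^q$ to $|W|^q$.** Fix $S$ of size $q$ and let $\bar\gamma=\operatorname{av}\gamma_S(s)$. By (13) and permutation symmetry, the bound on the first term says that $\mathbb E\langle\bar\gamma^2\rangle\le C/T+o(1)$. Split $S$ into halves $S_1,S_2$. In the same way,

$$\mathbb E\big\langle\operatorname{av}W(t,s)^{q/2}W(s,t)^{q/2}\big\rangle\le\operatorname{av}\mathbb E\big|\langle\gamma_{S_1}(t)\,\bar\gamma\,\gamma_{S_2}(t)\rangle\big|+o(1).$$

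The modulus on the right is at most $(\operatorname{Tr}\varrho\bar\gamma^2)^{1/2}$, where $\varrho=\gamma_{S_2}(t)\rho\gamma_{S_2}(t)$. By (12) with $\lambda=\log T$, the right side is at most $C(\log T)^{-1/2}+o(1)$. The lemma now follows from $|W|^2\le\delta+\delta^{1-q/2}|W|^q$, valid for every $\delta>0$. ∎

### 5.2 All one-body observables at once

In Theorem 3 the matrix $B$ may depend on the eigenstate, so we must control $e^{O(N^2)}$ observables simultaneously. Lemma 5(c) makes this possible.

*Proof of Theorem 3.* Fix $\delta\in(0,1)$ and $T$. The constants multiplying $\sqrt\delta$ below depend on neither. Let $F=\chi(Y_T)$, where $\chi$ is continuous with values in $[0,1]$, equals $1$ on $[0,\delta/2]$, and vanishes above $\delta$. For a continuous $h:[0,T]\to[-1,1]$, define the seminorm

$$\nu_J(B)=\big\|F\,\operatorname{av}\big(h(t)Q_B(t)\big)\,F\big\|\le\|B\| .$$

**A random $B$.** For $i\ne j$, put $X_{ij}=\operatorname{av}\big(h(t)\,i\gamma_i(t)\gamma_j(t)\big)$. On $\mathcal G$,

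$$N^{-2}\sum_{i\ne j}X_{ij}^2=\operatorname{av}\big(h(s)h(t)\,V(s)^\dagger W(s,t)V(t)\big)+O(1/N)\le Y_T+o(1).$$

Hence $\sum(FX_{ij}F)^2\le2\delta N^2$ for large $N$. Let $G$ be antisymmetric with independent Gaussian entries of variance $1/N$ above the diagonal. Then (3) applies with $v\le C\delta/N$ and $D=d$, and gives $\mathbb E_G\,\nu_J(G)\le C\sqrt\delta$.

**A fixed $B$.** The seminorm $\bar\nu=\mathbb E_J\nu_J$ is invariant under conjugation by $O(N)$. It is therefore a convex function of the normal-form entries of $B$, invariant under permutations and sign changes of those entries. Let $B_0$ have all these entries equal to $1$. Then $\bar\nu(B)\le\bar\nu(B_0)$ for $\|B\|\le1$, and $\bar\nu(G)\ge s(G)\bar\nu(B_0)$, where $s(G)$ is the mean singular value of $G$. Since $\mathbb Es(G)\ge c$, we get $\bar\nu(B)\le C\sqrt\delta$ for every $\|B\|\le1$.

**Every $B$.** By Markov's inequality, for each $B$ the set $\{J\in\mathcal G:\nu_J(B)\le4C\sqrt\delta\}$ has probability at least $1/2$. So $J$ lies within distance $xN$ of this set, except with probability $e^{-x^2N^2/2}$. For such $J\in\mathcal G$, Lemma 5(c) gives $\nu_J(B)\le4C\sqrt\delta+o(1)$.

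The ball $\|B\|\le1$ has a $\sqrt\delta$-net of size at most $(3/\sqrt\delta)^{N^2}$. Taking $x$ to be a large constant, we conclude that

$$\sup_{\|B\|\le1}\nu_J(B)\le C\sqrt\delta\quad\text{with probability }1-o(1). \tag{16}$$

**Eigenstates.** The functions $[0,T]\to[-1,1]$ with a given Lipschitz constant have a finite $\sqrt\delta$-net in the uniform norm. Apply (16) to each $h$ in this net. When $Q_B(t)$ is treated as a numerical function, some $h$ in the net lies within $\sqrt\delta$ of it. Hence, with probability $1-o(1)$,

$$\sup_{\|B\|\le1}\big\|F\,\operatorname{av}\big(Q_B(t)^2\big)\,F\big\|\le C\sqrt\delta .$$

On this event, for every eigenstate $\psi$ and every $\|B\|\le1$,

$$\|Q_B\psi\|^2=\langle\psi|\operatorname{av}Q_B(t)^2|\psi\rangle\le C\sqrt\delta+2\|(1-F)\psi\|^2\le C\sqrt\delta+\frac4\delta\langle\psi|Y_T|\psi\rangle .$$

By Lemma 9(a), the thermal average of $\langle\psi|Y_T|\psi\rangle$ is at most $C\langle Y_T\rangle$. Take expectations and let $N\to\infty$. Then let $T\to\infty$ using Lemma 10, and finally let $\delta\to0$. ∎

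By Lemma 4, Theorem 3 implies (G1). Together with Lemma 9(c), this shows that **thermal eigenstates are generic for every $\beta>0$.**

## 6 Frame potentials at late times

*Proof of Theorem 2.* The families $(\psi_j)$ and $(g\psi_j)$ have the same law. Moments with unequal numbers of conjugated and unconjugated factors vanish, because of the random phases. By Proposition 7, every other moment agrees up to $o(1)$ with the corresponding moment of $\sqrt L\langle e_i|U\psi_j\rangle$.

By Lemma 9(a), the $\psi_j$ are orthonormal except with probability $O(1/N)$, and the Haar moments remain bounded on the exceptional event. Finally, the entries of a fixed-size block of $\sqrt L\,U$ converge in moments to independent standard complex Gaussians. ∎

*Proof of Theorem 1.* Let $p_a,p'_b$ be the thermal weights at inverse temperature $\beta/k$, and put $X_{ab}=L|\langle\psi_a|\psi'_b\rangle|^2$. Then

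$$\mathcal F_\beta^{(k)}(t)=\mathbb E\,\zeta\zeta'\Big|\sum_{a,b}\sqrt{p_ap'_b}\;e^{it(E_a-E'_b)}X_{ab}\Big|^{2k}.$$

**The limit $t\to\infty$.** Expand the power and condition on the directions $J/|J|$ and $J'/|J'|$. Each term has a bounded amplitude and a frequency $|J|\omega-|J'|\omega'$. The radii have densities. By the Riemann–Lebesgue lemma, only terms with $\omega=\omega'=0$ survive as $t\to\infty$.

By Lemma 11 in Appendix B, these are the terms whose conjugated indices are rearrangements of the unconjugated ones. Thus

$$\mathcal F_\beta^{(k)}(\infty)=\mathbb E\,\frac{\zeta\zeta'}{s(\mathbf a)s(\mathbf b)}\sum_{\pi,\pi'\in S_k}\prod_{l=1}^kX_{a_lb_l}X_{a_{\pi(l)}b_{\pi'(l)}} . \tag{17}$$

Here the $a_l$ and $b_l$ are sampled independently from $p$ and $p'$, and $s(\cdot)$ counts the permutations that fix a tuple. The same formula gives $\widetilde{\mathcal F}_\beta^{(k)}(\infty)$, with $U\psi'_b$ in place of $\psi'_b$.

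**The limit $N\to\infty$.** Dividing (17) by $(\mathbb E\zeta)^2$ amounts to reweighting each Hamiltonian by $\zeta/\mathbb E\zeta$. This weight depends only on the spectrum, so rotation invariance is preserved. It is bounded in $L^2$ by Lemma 9(b). By Cauchy–Schwarz, the sampled eigenstates remain generic, and the indices within each tuple remain distinct with probability $1-o(1)$.

Replace $H'$ with $gH'g^\dagger$. Apply Proposition 7, with $2k$ in place of $k$, to the primed eigenstates, using the unprimed ones as the vectors $e_l$. This gives

$$\mathcal F_\beta^{(k)}(\infty)-\widetilde{\mathcal F}_\beta^{(k)}(\infty)=o\big((\mathbb E\zeta)^2\big).$$

In the Haar version with distinct indices, the $X_{ab}$ converge in moments to independent exponential variables of mean $1$. The product in (17) then has limiting mean $2^{\operatorname{fix}(\pi'\pi^{-1})}$, where $\operatorname{fix}$ counts fixed points. Counting subsets of the fixed points by their size $\ell$, we find

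$$k!\sum_{\tau\in S_k}2^{\operatorname{fix}(\tau)}=k!\sum_{\ell=0}^k\binom k\ell(k-\ell)!=\sum_{\ell=0}^k\frac{k!^2}{\ell!}.\qquad∎$$

## 7 Discussion

For the SYK model, the proof supplies the link between $k$-invariance and eigenstate thermalization that was sought in [1]. Decay of the $2$-point function excludes one-body order in eigenstates. That property and an extensive energy together promote $\mathrm{Spin}(N)$ invariance to asymptotic $U(L)$ invariance of all fixed moments. The dynamics is only ever estimated over times independent of $N$, although the conclusion concerns individual eigenvectors.

We have not proved $k$-invariance at infinite temperature, which is the setting of the numerics in [1]. Theorem 3 holds there, and the only missing input is (G2) for eigenstates of energy $O(\sqrt N)$. Such states have too little energy for Proposition 8 to apply.

Our limits also come with no rate in $N$ and no bound on the $k$-invariance time. The classes with $N\equiv0\pmod4$ have additional pairings in Section 3, which we have not treated. Spin models would need a replacement for the $\mathrm{Spin}(N)$ symmetry.

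## A Proofs of the operator estimates

For an operator $O$, let $O_T$ be the part of its expansion consisting of the $\gamma_A$ with $A\supseteq T$. It is a signed average of unitary conjugates of $O$, so $\|O_T\|\le\|O\|$. Since $(-1)^{|A\cap A'|}=\sum_{T\subseteq A\cap A'}(-2)^{|T|}$, operators of definite parity satisfy

$$KO=\pm\sum_T(-2)^{|T|}O_TK_T, \tag{18}$$

with the minus sign exactly when both are odd.

### A.1 Few-body operators

Bounds of order $N^{w/2}$ for sums like (1) are known [19, 20], and the use of anticommutators follows [19]. Here we need the dependence on $m_2$.

*Proof of Lemma 4.* Let $K$ be as in the definition of $m_w$. Each $K_T$ is $\gamma_T$ times an operator of degree $w-|T|$, so

$$\sum_{|T|=\ell}\|K_T\psi\|^2\le\binom w\ell m_{w-\ell}. \tag{19}$$

From $K=w^{-1}\sum_iK_{\{i\}}$ and Cauchy–Schwarz we get $m_w\le(N/w)\,m_{w-1}$. For odd $w$, (18) gives

$$K^\dagger K\le\{K^\dagger,K\}=-\sum_{T\ne\emptyset}(-2)^{|T|}K_T^\dagger K_T .$$

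Hence $m_1\le2$, and $m_w\le3^w\max_{j<w}m_j$ for odd $w$. Induction proves the first three claims.

Let $\epsilon=\sup_{\|B\|\le1}\|Q_B\psi\|$. If $w=2$ and $K$ has real coefficients, then $K=\frac N2Q_B$, where the normal-form entries of $B$ satisfy $\sum b_p^2\le1$. The entries with $|b_p|\le\tau$ contribute at most $N\tau\epsilon/2$ to $\|K\psi\|$, and the others contribute at most $1/\tau$. Choose $\tau=(N\epsilon)^{-1/2}$, and treat the real and imaginary parts of a general $K$ separately. ∎

### A.2 Comparison with a classical flow

We use the comparison with commuting variables introduced by Cai, Zhan and Zlokapa [21], and extend its consequences to all bounded times by analyticity.

*Proof of Lemma 5.* **The classical flow.** Let

$$h(x)=\sigma\sum_SJ_S\prod_{i\in S}x_i,\qquad \kappa=N^{-1}\sup\{|h(x)|:x\in\mathbb C^N,\ |x|\le\sqrt N\}.$$

On this ball $h(x)$ has variance $O(N)$. A net of size $C^N$ therefore gives $\mathbb E\kappa^p\le C^p$ for $p\le6N$. By homogeneity and Cauchy's estimates, $|\nabla h|\le C\kappa\sqrt N$ and $\|\nabla^2h\|\le C\kappa$ for $|x|\le3\sqrt N$.

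Consider the flow $\dot x=2\nabla h(x)$, with generator $\mathsf D=2\nabla h\cdot\nabla$. Started within distance $\sqrt N$ of $\mathbf 1=(1,\dots,1)$, it stays in the ball of radius $3\sqrt N$ for complex times $|t|\le c/\kappa$. For $m\ge1$, Cauchy's estimates then give, at $x=\mathbf 1$,

$$|\mathsf D^mx|\le(C\kappa)^mm!\sqrt N,\qquad\|\nabla\mathsf D^mx\|\le(C\kappa)^mm!,\qquad|\mathsf D^mh|\le(C\kappa)^{m+1}m!\,N. \tag{20}$$

**Domination.** Let $X$ be a matrix of size at most $N\times N$ whose entries are combinations of monomials in $J$ times words in the Majoranas of $n$ replicas. Say that a matrix $\hat X$ of polynomials in $J$ *dominates* $X$ if, for each entry and each monomial, its coefficient is at least the sum of the moduli of the corresponding coefficients in $X$.

Gaussian monomials have nonnegative means, and words have normalized trace of modulus at most $1$. Hence

$$\mathbb E\|X\|^{2p}\le\mathbb E\operatorname{Tr}(X^\dagger X)^p\le d^n\,\mathbb E\operatorname{Tr}(\hat X^T\hat X)^p\le Nd^n\,\mathbb E\|\hat X\|^{2p}.$$

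Suppose $\|\hat X\|\le b\kappa^m$, with $b$ deterministic and $1\le m\le2N$. Taking $p=\lceil N/m\rceil$, Markov's inequality gives, for $C_1\ge C$,

$$\mathbb P(\|X\|>bC_1^m)\le Nd^n(C/C_1)^{2N}. \tag{21}$$

By the Leibniz rule, commuting a word with a replica Hamiltonian, or with $H_0$, replaces one letter at a time by the other $q-1$ letters of an interaction. The coefficient is $2\sigma J_S$ times a phase. These terms are a subset of those generated by $\mathsf D$. Write $V_m=\operatorname{ad}_H^mV(0)$. We obtain the following dominations, with the right column evaluated at $\mathbf 1$.

| Operator | Dominated by |
|---|---|
| $V_m$ | $N^{-1/2}\,\mathsf D^mx$ |
| $\sum_{1\le\lvert T\rvert\le q}(V_m)_T(V_m)_T^\dagger$ | $C^{m}N^{-1}(\nabla\mathsf D^mx)(\nabla\mathsf D^mx)^T$ |
| a nested commutator of $m+1$ replica Hamiltonians | $\mathsf D^mh$ |
| $\eta_i^2$ | $\sum_j(\partial_i\partial_jh)^2$ |

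In the second row, the number of sets $T$ shared by two words is at most $(qm+1)^q$ times the number of letters they share. In the fourth row, the terms with disjoint index sets cancel by anticommutation.

For $m\le N$ there are at most $C^N$ operators to consider, including the versions for $H_0$. By (20) and (21), there is a set $\mathcal G$ of probability at least $1-e^{-N}$ on which the four norms are at most

$$C^mm!,\qquad(C^{m}m!)^2/N,\qquad C^{m+1}m!\,N,\qquad C,$$

respectively. The bounds extend to $m>N$ with a larger $C$. Each further commutator costs at most $CN\le Cm$, and for the second row we use $\|O_T\|\le\|O\|$.

**Claims (a) and (b).** Summing the Taylor series, we find $t_0>0$ such that, for complex $|t|\le t_0$,

$$\|V(t)\|\le2,\qquad\Big\|\sum_{1\le|T|\le q}V(t)_TV(t)_T^\dagger\Big\|\le C/N. \tag{22}$$

Real time translations preserve norms, so $\|V(t)\|\le2$ throughout the strip $|\operatorname{Im}t|\le t_0$. This completes (a).

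By Vitali's theorem applied to matrix elements, a uniformly bounded analytic sequence on the strip that tends to zero in norm on $(-t_0,t_0)$ does so on every bounded real interval. For short times, $\{V(t),\gamma_j\}=2V(t)_{\{j\}}\gamma_j=O(N^{-1/2})$ by (22). This proves (b).

**Claim (c).** Let $K=H_J-H_{J'}$. By (19) and Lemma 4,

$$\Big\|\sum_{T\ne\emptyset}K_T^\dagger K_T\Big\|\le CN^{q/2-1}\sigma^2|J-J'|^2=O(N^{2-q/2})=O(1),$$

where the last step uses $q\ge4$. By (18), (22) and Cauchy–Schwarz, $\|[K,V_{J'}(t)]\|=O(N^{-1/2})$ for $|t|\le t_0$. Duhamel's formula gives (c) for short real times, and Vitali's theorem extends it to bounded times.

**Claim (d).** If $\mathcal E(\lambda)$ denotes the product, then

$$\mathcal E'\mathcal E^{-1}=\sum_ie^{\lambda\operatorname{ad}A_1}\cdots e^{\lambda\operatorname{ad}A_{i-1}}A_i .$$

The constant term is $\sum A_i=0$. By the bound on nested commutators, the remainder has norm at most $C|\lambda|N$ for small $\lambda$. Integrating proves (d). ∎

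## B Absence of resonances

He [9] bounded eigenvalue multiplicities by specializing to commuting couplings. We perturb around the same family of Hamiltonians.

**Lemma 11.** *Let $N\ge2q$ and $N\equiv2\pmod4$. Almost surely, the eigenvalues of $H_+$ satisfy no relation $\sum n_aE_a=0$ with integers $n_a$ that sum to zero and are not all zero.*

*Proof.* Fix such integers. The product $\prod_{\pi\in S_L}\sum_an_{\pi(a)}E_a$ is symmetric in the eigenvalues, so it is a polynomial in $J$. It suffices to show that this polynomial is not identically zero. Suppose that it is.

Let $z_j=\pm1$ be the eigenvalue of $i\gamma_{2j-1}\gamma_{2j}$. The sector $\mathcal S_+$ is specified by the value of $\prod z_j$. Keeping only interactions made of $q/2$ of these pairs gives energies $E_z=\sum_{|T|=q/2}x_Tz_T$, where $z_T=\prod_{j\in T}z_j$ and the $x_T$ are free parameters.

Two of these linear forms can coincide only if $z'=\pm z$. Since $N/2$ is odd, $-z$ lies in the other sector. So the spectrum is simple for generic $x$. Near such a point the eigenvalues are analytic in $J$, and one factor $\sum_zn_zE_z(J)$ must vanish identically.

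Fix $j\ne l$, and turn on the interaction consisting of $\gamma_{2j}\gamma_{2l}$ and $q/2-1$ other pairs. It maps $z$ to the configuration $z^*$ in which $z_j$ and $z_l$ are flipped. Second-order perturbation theory gives, for $x$ in an open set,

$$\sum_{\{z,z^*\}}\frac{n_z-n_{z^*}}{\Delta_z(x)}=0,\qquad\Delta_z=E_z-E_{z^*}=2\sum_{|T\cap\{j,l\}|=1}x_Tz_T .$$

If $\Delta_z$ and $\Delta_{z'}$ are proportional, then $y_i=z_iz'_i$ satisfies $y_j=y_l$ and is constant on the remaining indices. There is an odd number of these and $\prod y_i=1$, so that constant is $1$. Thus $z'\in\{z,z^*\}$.

Reciprocals of pairwise non-proportional linear forms are linearly independent. Hence $n_z=n_{z^*}$. Such flips connect the whole sector, so $n_z$ is constant. Since $\sum n_z=0$, it vanishes, which is a contradiction. ∎
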